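# Private Regularization Must Vanish Faster than Exploration in Imperfect-Information Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods for zero-sum imperfect-information extensive-form games (EFGs) rely on two small perturbations: regularization of strength $\tau$ and exploration at rate $\gamma$. Existing analyses of the bidilated regularizer let each player differentiate the opponent's regularizer as well as its own, and the two errors then add. An independent learner can differentiate only its own regularizer. We show that its error is governed by the *ratio* $\tau/\gamma$. For direct policy parametrization, we construct a fixed game tree on which every iterate of alternating policy gradient has Nash gap $\Omega(\min\{1,\tau/\gamma\})$, for every ratio of stepsizes and even with exact gradients. A matching upper bound shows that the long-run average gap vanishes in all games exactly when $\tau/\gamma\to0$. In particular, the usual choice of $\tau$ and $\gamma$ proportional to the target accuracy fails. When $\tau$ is polynomially smaller than $\gamma$, we prove that *every* iterate after polynomial time is an approximate Nash equilibrium, under both direct and softmax parametrization.

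## 1 Introduction

Self-play with policy gradients needs regularization to damp its oscillations, and exploration to keep every information set visited. Each perturbs the payoffs in proportion to its size, so it is natural to set both proportional to the target accuracy. Kalogiannis and Farina (2025), henceforth KF, make this choice in their polynomial last-iterate guarantee. They combine an exploration scheme with the *bidilated regularizer* of Liu et al. (2024), which charges a player a convex penalty at every decision along the path of play.

A player's bidilated regularizer depends on both policies, since the opponent influences which decisions are reached. It can therefore be used in two ways. Under *shared* regularization, each player also collects the opponent's penalty. The game stays zero-sum, but each player must know that penalty. Under *private* regularization, each player accounts only for its own penalty. KF's algorithms are described as private (their Section 3.3), while their proofs treat the updates as gradients of the shared objective. This raises the question:

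> *How exploitable do the iterates remain when each player follows only its own regularizer?* (♠)

The two gradients differ by only $O(\tau)$. Nevertheless, two effects combine to make the difference decisive.

**Loss of zero-sum structure.** Private penalties form a general-sum game with stakes of order $\tau$. That game can keep the policies cycling forever, at speed of order $\tau$.

**Slow learning off the path of play.** At a decision reached only by exploration, the policy moves at speed of order $\gamma$. If the opponent cycles faster than that, a profitable deviation can exist at every moment and never be learned.

### 1.1 Contributions

We answer (♠) with three results.

- **A lower bound.** The Nash gap can stay $\Omega(\min\{1,\tau/\gamma\})$ at every iterate (Theorem 3.1). Thus KF's directly parametrized algorithm, with private gradients and the tuning in their proof, can remain exploitable by a constant as the target accuracy tends to zero. This does not affect the shared variant.
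- **A sharp threshold.** The long-run average gap vanishes in all games if and only if $\tau/\gamma\to0$ (Corollary 3.3).
- **A last-iterate guarantee.** A different tuning gives polynomial last-iterate convergence of the gap with private regularizers, for direct and softmax policies (Corollary 3.4). Unit weights suffice, which also removes the factor exponential in the tree's height from KF's bounds.

### 1.2 Overview of Techniques

**Games played through the regularizer.** A move with no effect on payoffs still incurs a penalty. By letting chance hand out such moves, we embed a general-sum oscillator in a zero-sum game. We then offer one player a side bet on the oscillator's velocity. The best bet is always profitable. However, the player's gradients telescope, so its betting policy stays near uniform and it keeps declining.

**Bounded acceleration.** The iterates need not converge, so the upper bounds cannot come from contraction to a regularized equilibrium. Instead we show that the slow player's speed can grow only gradually. A large gap at one iterate would therefore require sustained fast motion beforehand. This would decrease a potential that is already almost minimal.

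### 1.3 Comparison to Related Work

The closest treatment of unshared regularizers is by Kalogiannis et al. (2025), for convex Markov games with a full-support initial distribution. They regard the missing gradient as an $O(\tau)$ oracle error. Our average bound, Theorem 3.2(i), adapts that idea and their Lipschitz estimate for best responses. The lower bound and the guarantee for every late iterate require new arguments.

Sokota et al. (2022) experiment with both private and shared entropy objectives. Fiegel et al. (2026) obtain much faster uncoupled last-iterate rates with a different method, based on importance-weighted updates in sequence form.

Cycling in general-sum learning goes back to Shapley (1964). Mourrat (2026) and Ha (2026) construct cycles for descent-ascent under Polyak-Łojasiewicz conditions. Sufficient timescale separation removes such cycles (Yang et al., 2020), whereas ours survives every stepsize ratio.

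| | Regularization analyzed | Guarantee |
|---|---|---|
| Liu et al. (2024) | shared | best iterate |
| KF | shared | last iterate, error $O(\tau+\gamma)$ |
| This work | private | worst-case average error $\Theta(\tau/\gamma)$ for $\gamma^2\le\tau\le\gamma$; last iterate for $\tau\ll\gamma^3$ |

Table 1: Policy gradient with the bidilated regularizer. Bounds are for direct policies and omit game-dependent factors.

## 2 Preliminaries

### 2.1 Imperfect-Information Extensive-Form Games

Consider a two-player zero-sum EFG with perfect recall and $N$ histories. Let $\mu>0$ be the smallest contribution of chance to the probability of a history. Player 1 minimizes a terminal loss in $[-1,1]$, whose expectation under policies $x,y$ is $U(x,y)$. The Nash gap is

$$\operatorname{Gap}(x,y):=\max_{y'}U(x,y')-\min_{x'}U(x',y),$$

where the deviations range over all behavioral strategies. A *sequence* of a player is the list of its own infoset-action pairs along a path from the root. We write $\sigma(s)$ for the sequence leading to infoset $s$.

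### 2.2 Policies, Exploration, and Regularization

Fix $\tau,\gamma\in(0,\frac12]$ and a truncation level $\varepsilon\in(0,1/N]$. We use two of KF's settings, with convex parameter sets $\mathcal X,\mathcal Y$.

- *Direct:* the parameters are action probabilities, each at least $\varepsilon$, and $\psi(\pi)=\frac12\|\pi\|^2$.
- *Softmax:* the parameters at each infoset are logits that sum to zero and differ by at most $\log(1/\varepsilon)$, and $\psi(\pi)=\sum_a\pi_a\log\pi_a$.

**Exploration.** Before each episode, independently with probability $\gamma$, each player draws one of its sequences uniformly, the empty one included. It is *forced* to take the actions in that sequence, and follows its policy elsewhere. Let $V$ be the expected loss under this scheme. Then $|V-U|\le4\gamma$.

**The bidilated regularizer.** Given weights $1\le w_s\le W$, let

$$\mathcal R_i(x,y):=\mathbb E\Big[\sum_s w_s\,\psi(\pi_i(\cdot|s))\Big],$$

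where the sum is over player $i$'s unforced decisions in the episode. (The lower bound also holds, with the same proof, if forced decisions are charged.) *Unit weights* have $w_s=1$. *KF's weights* equal $1$ at a player's last infosets. Elsewhere they equal twice the largest total weight below an action.

Let $L$ be an upper bound on $N$, $W$, and the diameters of $\mathcal X,\mathcal Y$. Let it also bound the sum over $V,\mathcal R_1,\mathcal R_2$ of their absolute values, gradient norms, and Hessian norms. Each of these functions is an average of sums of at most $N$ terms, where a term is a product of at most $N$ probabilities and one loss or penalty. Hence we may take $L=W\operatorname{poly}(N)$ for direct policies and $L=W\operatorname{poly}(N,\log\frac1\varepsilon)$ for softmax policies.

### 2.3 Policy Gradient with Private Regularizers

The private losses are $f_1:=V+\tau\mathcal R_1$ and $f_2:=-V+\tau\mathcal R_2$. The algorithm is

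$$x_{t+1}=\operatorname{Proj}_{\mathcal X}\big[x_t-\eta_x\widehat\nabla_xf_1(x_t,y_t)\big],\qquad y_{t+1}=\operatorname{Proj}_{\mathcal Y}\big[y_t-\eta_y\widehat\nabla_yf_2(x_{t+1},y_t)\big].$$

A run is *$\delta$-accurate* if every gradient estimate has error at most $\delta$. The errors may be adversarial.

The REINFORCE estimator for an episode with loss $\ell$ is

$$\Big(\pm\ell+\tau\sum w_s\psi\Big)\sum\nabla\log\pi_i(a|s)+\tau\sum w_s\nabla\psi,$$

with all sums over the player's own unforced decisions. It is unbiased and has norm at most $W\operatorname{poly}(N)/\varepsilon$. By Hoeffding's inequality and a union bound, batches of

$$W^2\operatorname{poly}(N)\,(\varepsilon\delta)^{-2}\log\big((t+2)/p_0\big)\tag{1}$$

episodes at step $t$ make the whole run $\delta$-accurate with probability $1-p_0$.

## 3 Main Results

### 3.1 Persistent Exploitability

Write $\lambda\Gamma$ for the game $\Gamma$ with its losses multiplied by $\lambda$.

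**Theorem 3.1** (Proved in Appendix B). *Consider direct policies, with either unit weights or KF's weights. There are a game $\Gamma$ and a constant $c>0$ with the following property. Suppose that $\lambda\in(0,1]$ and*

$$\lambda(\gamma+\varepsilon)/c\;\le\;\tau\;\le\;c\lambda .$$

*Then there is an initialization such that, for all $\eta_x,\eta_y\in(0,1]$, every $\tau\gamma^3$-accurate run on $\lambda\Gamma$ satisfies*

$$\operatorname{Gap}(x_t,y_t)\ge c\lambda\qquad\text{for all }t\ge0.$$

If $\tau\le c$ and $\gamma+\varepsilon\le c^2$, we can take $\lambda=\min\{1,c\tau/(\gamma+\varepsilon)\}$. For $\varepsilon=O(\gamma)$, this gives a gap of $\Omega(\min\{1,\tau/\gamma\})$.

**Remark 1.** In the proof of their Theorem H.1, KF take $\tau,\gamma,\varepsilon=\Theta(\epsilon)$ for target accuracy $\epsilon$, with constants depending only on the tree. Theorem 3.1 then applies to one fixed game $\lambda\Gamma$ for all small $\epsilon$. By (1), their batches of order $\epsilon^{-14}$ give the required accuracy over their polynomial horizon with high probability.

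### 3.2 Convergence of the Nash Gap

Set $\kappa:=1$ for direct policies and $\kappa:=\varepsilon/N$ for softmax policies. Define

$$\nu:=\kappa\gamma/N,\qquad\alpha:=\tau\mu\nu^3.$$

**Theorem 3.2** (Proved in Appendix C). *Let $\eta_y=1/(2L)$, $\eta_x\le\tau\alpha^3/(64L^4)$, and $T=\lceil3/(\eta_x\tau^2)\rceil$. In any game and from any initialization, every $\eta_x$-accurate run satisfies the following for all $t\ge T$, with universal implied constants.*

*(i) The gaps of consecutive iterates satisfy*

$$\frac1T\sum_{j=t}^{t+T-1}\operatorname{Gap}(x_j,y_j)=O\big(L^2\tau/\nu+\gamma+N\varepsilon\big).$$

*(ii) If $\tau\le\mu\nu^3$, then*

$$\operatorname{Gap}(x_t,y_t)=O\big(L^3\sqrt{\tau/\nu^3}+\gamma+N\varepsilon\big).$$

For direct policies, part (i) matches Theorem 3.1 up to game-size factors and the additive cost of exploration and truncation.

**Corollary 3.3** (Threshold). *Consider direct policies, exact gradients, and either weighting. Let $(\tau_i,\gamma_i,\varepsilon_i)\to0$ with $\varepsilon_i=O(\gamma_i)$.*

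- *If $\tau_i/\gamma_i\to0$, then in every game there are stepsizes for which the long-run average gap tends to zero, uniformly over initializations.*
- *Otherwise there is a single game in which, for infinitely many $i$, some initialization keeps every iterate's gap above a fixed positive constant, for all stepsizes in $(0,1]$.*

*Proof.* The first claim is Theorem 3.2(i). For the second, pass to a subsequence on which $\tau_i/(\gamma_i+\varepsilon_i)$ is bounded away from zero, and apply Theorem 3.1 with a small fixed $\lambda$. ∎

**Corollary 3.4** (Last iterate). *Use unit weights and either parametrization. For every $\epsilon\in(0,1)$, the algorithm with REINFORCE estimates can be tuned so that, with probability $1-p_0$, every iterate after $\operatorname{poly}(N,1/\mu,1/\epsilon)$ steps has gap at most $\epsilon$. Step $t$ uses $\operatorname{poly}(N,1/\mu,1/\epsilon)\log((t+2)/p_0)$ episodes.*

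*Proof.* For a small universal $c_0$, take $\gamma=c_0\epsilon$, $\varepsilon=c_0\epsilon/N$, and $\tau=c_0\mu\nu^3\epsilon^2/L^6$. Take the largest permitted $\eta_x$, and apply Theorem 3.2(ii) and (1). ∎

## 4 Discussion

### 4.1 Comparison with Matrix and Markov Games

In a matrix game, a player's penalty does not depend on the opponent, so private and shared regularization coincide. In a Markov game with a full-support initial distribution, the analogue of $\nu$ is a constant of the game, and an error of order $\tau/\nu$ vanishes with $\tau$. In an EFG, $\nu$ is supplied by exploration, which must itself vanish. This is why the order of the two limits matters here.

### 4.2 Conclusion

Independent learners do not need to know each other's regularizers to reach an approximate equilibrium in the last iterate. They do need regularization to vanish faster than exploration, and timescale separation cannot replace this requirement.

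**Future directions.** The threshold $\tau=o(\gamma)$ is exact for the average gap. For *every* late iterate under direct parametrization, we show that $\tau=o(\gamma)$ is necessary and $\tau=o(\gamma^3)$ is sufficient; the exact exponent is open. The polynomial in Corollary 3.4 has large degree, which we have not optimized. We also leave open a softmax lower bound and the case of natural policy gradient.

# Appendix

## A Gradient Domination

Fix the opponent's policy and let $f$ be a player's private loss. Let $r_s(\pi)$ be the probability, over the player's own randomness, that it takes the actions in $\sigma(s)$ and is unforced at $s$. If $\sigma(s)$ ends in $(s',a')$, then

$$r_s=r_{s'}\pi(a'|s')+\iota_s,\tag{2}$$

where $\iota_s$ is the probability of being forced to $a'$ at $s'$ and unforced at $s$. If $\sigma(s)$ is empty, $r_s=:\iota_s$ is constant. In both cases $\iota_s\ge\gamma/N$, because the drawn sequence may be $\sigma(s)$ itself.

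Let $b_s$ be $w_s$ times the total contribution of chance and the opponent to reaching $s$. Then $\mu\gamma/N\le b_s\le W$. The next lemma is a tree version of the performance-difference identity (Kakade and Langford, 2002).

**Lemma A.1.** *For each policy $\pi$ there are vectors $g_s$ such that, for all $\pi'$, with $\Delta_s:=\pi'_s-\pi_s$,*

$$f(\pi')-f(\pi)=\sum_sr_s(\pi')\big[\langle g_s,\Delta_s\rangle+\tau b_sB_\psi(\pi'_s\|\pi_s)\big].\tag{3}$$

*Here $B_\psi(\pi'_s\|\pi_s)\ge\frac12\|\Delta_s\|^2$ is the Bregman divergence of $\psi$. In particular, $\nabla_{\pi_s}f=r_s(\pi)g_s$.*

*Proof.* The player's probability of the sequence $(s,a)$ is $r_s\pi(a|s)$ plus a constant. Hence, for fixed vectors $\ell_s$,

$$f(\pi')=\text{const}+\sum_sr_s(\pi')\big[\langle\ell_s,\pi'_s\rangle+\tau b_s\psi(\pi'_s)\big].$$

Define, from the leaves upward,

$$Q_{s,a}=\ell_{s,a}+\sum_{s':\,\sigma(s')\text{ ends in }(s,a)}J_{s'},\qquad J_s=\langle Q_s,\pi_s\rangle+\tau b_s\psi(\pi_s).$$

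By (2), $\sum_sr_s(\pi')[\langle Q_s-\ell_s,\pi'_s\rangle-J_s]=-\sum_s\iota_sJ_s$, which does not depend on $\pi'$. Adding this sum to the formula for $f$ produces the brackets in (3), with $g_s=Q_s+\tau b_s\nabla\psi(\pi_s)$. The brackets vanish at $\pi'=\pi$, which identifies the constant. ∎

The following bounds are versions of those of Agarwal et al. (2021) and KF that need no special weights.

**Lemma A.2.** *View $f$ as a function of the parameter $x$, with a minimizer $x^\star$ and minimum $f^\star$. With $x'$ ranging over feasible parameters:*

*(a)* $f(x)-f^\star\le\nu^{-1}\max_{x'}\langle\nabla f(x),x-x'\rangle$;

*(b)* $f(x)-f^\star\ge\frac\alpha2\|x-x^\star\|^2$;

*(c)* $\min_{x'}\{\langle\nabla f(x),x'-x\rangle+2L\|x'-x\|^2\}\le-\frac{\alpha}{4L}(f(x)-f^\star)$.

*Proof.* We first show that, for any feasible $\pi'$, there is a feasible parameter displacement $d_s$ with

$$\|d_s\|\le\|\Delta_s\|,\qquad\langle\nabla_sf(x),d_s\rangle=\kappa r_s\langle g_s,\Delta_s\rangle,\tag{4}$$

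and that $\|\pi'-\pi\|\ge\kappa\|x'-x\|$. For direct policies take $d_s=\Delta_s$.

For softmax policies, all probabilities are at least $\kappa$, so the centered logarithm is $1/\kappa$-Lipschitz. Let $d_s$ be the centered version of $(\kappa\Delta_{s,a}/\pi_{s,a})_a$. The softmax Jacobian maps it to $\kappa\Delta_s$, which gives (4). To check feasibility, let $\omega=\log(1/\varepsilon)-(x_a-x_b)$ be the slack of a constraint at $s$. Since $\pi'_b/\pi'_a\ge\varepsilon$,

$$d_a-d_b=\kappa\Big(\frac{\pi'_a}{\pi_a}-\frac{\pi'_b}{\pi_b}\Big)\le\kappa\frac{\pi'_a}{\pi_a}(1-e^{-\omega})\le\omega .$$

(a) By (3), $f(x)-f^\star\le\sum_s\max_{\pi'_s}\langle g_s,-\Delta_s\rangle$. Apply (4) and $\kappa r_s\ge\nu$.

(b) At $x^\star$, (4) and optimality give $\langle g_s,\Delta_s\rangle\ge0$. So (3) is at least $\frac12\tau\mu(\gamma/N)^2\kappa^2\|x-x^\star\|^2$.

(c) Let $\Delta_s$ minimize $\langle g_s,\Delta_s\rangle+\frac{\tau b_s}2\|\Delta_s\|^2$ over feasible $\pi'_s$, with value $-M_s\le0$. By (3), $f(x)-f^\star\le\sum_sM_s$. Move by $t_sd_s$, where $t_s=\kappa r_s\tau b_s/(4L)\le1$. Infoset $s$ then contributes at most $-\kappa r_st_sM_s\le-\frac\alpha{4L}M_s$. ∎

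## B Proof of the Lower Bound

Let $p>0$ be a small constant, and set

$$\beta=\tfrac1{32},\qquad K=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad n=\lceil p^{-3}\rceil,\qquad\varphi=\beta^6p^3 .$$

We first choose $p$ small enough, and then choose $c$ small enough in terms of $p$. Constants in $O(\cdot)$ are universal. Constants with a subscript $p$ may depend on $p$, but not on $c$. Write $\bar\gamma=\gamma+\varepsilon$. The hypothesis of Theorem 3.1 implies $\tau\le c$ and $\bar\gamma\le c^2$.

### B.1 The Game

Let $w=1$ for unit weights and $w=2$ for KF's weights. Chance publicly selects one of two equally likely halves. The second half is the first with the players exchanged and the losses negated. The first half of $\lambda\Gamma$ has four stages.

**1. Player 2 moves.** Chance sends player 2 uniformly to one of the infosets $\mathsf D,\mathsf F_1,\mathsf F_2$. At $\mathsf F_j$ it picks a sign $b$. At $\mathsf D$ it picks one of $n+4$ actions, each labeled by a vector $v\in\mathbb R^2$. Four labels are $(\pm1,0),(0,\pm1)$, and the other $n$ are zero.

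**2. Player 1 moves.** Chance sends player 1 to at most one of $\mathsf U_1,\mathsf U_2,\mathsf X_1,\mathsf X_2,\mathsf E$, according to the table below, for $j=1,2$. Player 1 learns only which infoset it is at. At $\mathsf U_j$ and $\mathsf X_j$ it picks a sign $a$. The *bonuses* are numbers used in stage 4, and are zero when player 1 does not move.

| Player 2's move | Infoset | Probability | Bonus of player 1 | Bonus of player 2 |
|---|---|---|---|---|
| $v\neq0$ at $\mathsf D$ | $\mathsf U_j$ | $p$ | $\beta a(Kv)_j$ | $\beta av_j$ |
| any $v$ at $\mathsf D$ | $\mathsf X_j$ | $p$ | $\beta av_j$ | $0$ |
| $b$ at $\mathsf F_j$ | $\mathsf X_j$ | $p$ | $0$ | $\beta ab$ |
| any | $\mathsf E$ | $1/2$ | $0$ | $0$ |

**3. The bet.** At $\mathsf E$, player 1 declines or accepts. If it accepts, chance shows it a uniform $j\in\{1,2\}$, and it picks a sign $a$ at infoset $\mathsf Z_j$. Its loss is $\frac\lambda2(\varphi/6-a\hat q_j)$. Here $\hat q_j=2p\beta^2v_j$ if player 2 moved at $\mathsf D$, $\hat q_j=-b$ if player 2 moved at $\mathsf F_j$, and $\hat q_j=0$ otherwise. Every play without an accepted bet has loss zero.

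**4. Idle moves.** Independently, each player who moved at $\mathsf D,\mathsf F_j,\mathsf U_j$, or $\mathsf X_j$ receives an *idle move* with probability $\frac12-4w\cdot(\text{its bonus})\in[\frac14,\frac34]$. This is a choice of sign that affects nothing. The player makes it knowing only its own earlier infoset and action.

The game has perfect recall, and $N,1/\mu=O_p(1)$. Under either weighting, $\mathsf D,\mathsf F_j,\mathsf U_j,\mathsf X_j$ have weight $w$, while $\mathsf Z_j$ and the idle infosets have weight $1$.

Let $u,\xi,\zeta,z\in\mathbb R^2$ be the mean signs of the policies at $\mathsf U,\mathsf X,\mathsf F,\mathsf Z$, respectively. Let $A$ be the probability of accepting. Let $d$ be the policy at $\mathsf D$, with mean label $m$ and probability $S$ of a nonzero label. The first half contributes

$$\frac\lambda{48}A\big(\varphi-\langle z,q\rangle\big),\qquad q:=2p\beta^2m-\zeta,\tag{5}$$

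to $U$. The two halves evolve separately. Until the end of Section B.4, assume $\eta_x\le\eta_y$ and consider the first half.

### B.2 The Update Equations

A sign with mean $o$ has $\psi=(1+o^2)/4$. An exact projected gradient step changes $o$ by $-2\eta\,\partial_of$, and then clips it to $[-1+2\varepsilon,1-2\varepsilon]$.

Initialize all idle moves uniformly. Each is reached unforced with probability at least $\mu(\gamma/N)^2$, so its mean satisfies

$$|o_{t+1}|\le\big(1-\eta\tau\mu(\gamma/N)^2\big)|o_t|+\sqrt2\,\eta\tau\gamma^3 .$$

Thus $|o_t|=O_p(\gamma)$ forever.

With uniform idle moves, the expected penalty in stage 4 is $\frac18-w\cdot(\text{bonus})$. Without exploration, and omitting terms independent of $(u,\xi)$ and of $(d,\zeta)$ respectively, we obtain

$$\begin{aligned}\tfrac6w\mathcal R_1&=\tfrac{pS}4\|u\|^2-p\beta\langle u,Km\rangle+\tfrac p2\|\xi\|^2-p\beta\langle\xi,m\rangle,\\ \tfrac6w\mathcal R_2&=\tfrac12\|d\|^2-p\beta\langle u,m\rangle+\tfrac14\|\zeta\|^2-p\beta\langle\xi,\zeta\rangle .\end{aligned}$$

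Exploration and the idle means change the derivatives of these expressions by $O_p(\gamma)$.

Forced signs at $\mathsf Z_j$ have mean zero. Under exploration, (5) therefore becomes

$$\tfrac\lambda{48}\big(\tilde A\varphi-r\langle z,\tilde q\rangle\big),\qquad r:=r_{\mathsf Z_1}=r_{\mathsf Z_2}.\tag{6}$$

Here $\tilde A$ and $r$ are affine in $A$, with common slope $r_{\mathsf E}\ge\frac12$. The difference $\tilde q-q$ and its derivatives are $O_p(\gamma)$. While $A=\varepsilon$, (2) shows that $r$ is a constant in $[\bar\gamma/N,\bar\gamma]$. For this value of $r$, put

$$h=\frac{w\tau\eta_x}6\le k=\frac{w\tau\eta_y}6,\qquad\theta=\frac{\lambda r}{4w\tau}=\Theta_p\Big(\frac{\lambda\bar\gamma}\tau\Big),\qquad\chi=\frac{3r}{4w}.$$

Let $g(u)\in\mathbb R^{n+4}$ have entry $p\beta\langle u,v\rangle$ at each action labeled $v$. As long as $A=\varepsilon$ and none of $u,\xi,z,\zeta$ is clipped, the updates are

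$$\begin{aligned}
u_{t+1}&=u_t+h\big[p(2\beta Km_t-S_tu_t)+\mathrm{err}\big],\\
\xi_{t+1}&=\xi_t+h\big[2p(\beta m_t-\xi_t)+\mathrm{err}\big],\\
z_{t+1}&=z_t+h\big[\theta(q_t+\mathrm{err})-\chi z_t\big],\\
d_{t+1}&=\operatorname{Proj}\big(d_t+k[g(u_{t+1})-d_t+O_p(\theta)+\mathrm{err}]\big),\\
\zeta_{t+1}&=\zeta_t+k\big[2p\beta\xi_{t+1}-\zeta_t+\theta z_{t+1}+\mathrm{err}\big].
\end{aligned}\tag{7}$$

Each $\mathrm{err}$ is $O_p(\bar\gamma)$. In the third line, the gradient error adds $O(\gamma^3)$ to the bracket. This has the stated form because $\tau\le\lambda$ gives $\theta=\Omega_p(\bar\gamma)$. For small $c$, each of the terms $\mathrm{err}$, $O_p(\theta)$, and $\theta z$ has norm at most $p^5$.

### B.3 An Invariant Region

Define

$$H(u)=2\beta Ku-\|u\|_1u,\qquad d^\star(u)=\operatorname{Proj}(g(u)),\qquad\xi^\star(u)=p\beta^2u-\tfrac12p^2\beta^3H(u).$$

Initialize at

$$A_0=\varepsilon,\quad z_0=0,\quad u_0=(2\beta,0),\quad\xi_0=\xi^\star(u_0),\quad d_0=d^\star(u_0),\quad\zeta_0=2p\beta\xi_0 .$$

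**Lemma B.1.** *For all $t$,*

$$A_t=\varepsilon,\qquad\beta\le\|u_t\|\le3\beta,\qquad\|z_t\|\le p,\tag{8}$$

*and $q_t=p^3\beta^4H(u_t)+O(p^4)$. The same holds if $d_0$ and $\zeta_0$ are perturbed by at most $p^4$.*

*Proof.* Suppose that (8) holds through time $t$, with no clipping of $u,\xi,z,\zeta$ so far. Steps 1 and 2 derive estimates through time $t$, with constants independent of $t$. Steps 3 and 4 extend the hypothesis to time $t+1$.

**Step 1: the oscillator.** The entries of $d^\star(u)$ are $\max\{\varepsilon,g_i+\omega\}$ for some scalar $\omega$. The $n$ zero labels force $\omega\le1/n$. Also $\omega\ge0$, since otherwise the entries would sum to less than one. Hence $d^\star_i=\max\{0,g_i\}+O(p^3)$. At $d^\star(u)$ this gives $m=p\beta u+O(p^3)$ and $S=p\beta\|u\|_1+O(p^3)$.

Let $a_j=\|d_j-d^\star(u_j)\|$. Both $m$ and $S$ are $2$-Lipschitz in $d$, so $\|u_{j+1}-u_j\|=O(hp(p+a_j))$. The unperturbed update of $d$ is a $(1-k)$-contraction fixing $d^\star(u_{j+1})$, and $d^\star$ is $p$-Lipschitz. Therefore

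$$a_{j+1}\le\big(1-k+O(hp^2)\big)a_j+O(hp^3+kp^5).$$

Since $h\le k$, it follows that $a_j=O(p^3)$. Substituting into (7) gives

$$m_j=p\beta u_j+O(p^3),\qquad u_{j+1}=u_j+hp^2\beta\big(H(u_j)+O(p^2)\big).\tag{9}$$

**Step 2: the value of the bet.** The map $H$ is Lipschitz on the unit ball. By (9), both $\xi^\star(u_{j+1})-\xi^\star(u_j)$ and $2hp(\beta m_j-\xi^\star(u_j))$ equal $hp^3\beta^3H(u_j)+O(hp^4)$. Thus

$$\xi_{j+1}-\xi^\star(u_{j+1})=(1-2hp)\big(\xi_j-\xi^\star(u_j)\big)+O(hp^4).$$

Hence $\xi_j=\xi^\star(u_j)+O(p^3)$ and $\xi_{j+1}-\xi_j=O(hp^3)$. The last line of (7) now gives

$$\zeta_{j+1}-2p\beta\xi_{j+1}=(1-k)(\zeta_j-2p\beta\xi_j)+O(kp^4),$$

so $\zeta_j=2p\beta\xi_j+O(p^4)$. Consequently

$$q_t=2p\beta(\beta m_t-\xi_t)+O(p^4)=p^3\beta^4H(u_t)+O(p^4).$$

**Step 3: the next values of $A$ and $u$.** We have $|\langle z_t,q_t\rangle|=O(p^4)\le\varphi/2$. By (6), $\partial_Af_1\ge\Omega_p(\lambda)-O(\tau)$. Since $\tau\le c\lambda$, this derivative is positive even after the gradient error is added. So $A_{t+1}=\varepsilon$.

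The vectors $u_t,\xi_t,z_t,\zeta_t$ have norm at most $1/4$ and move by $O_p(\tau)$. None is clipped, so (7) holds for this step as well.

Next, $\langle u,H(u)\rangle=(2\beta-\|u\|_1)\|u\|^2$. This is bounded below by a positive constant when $\beta\le\|u\|\le1.2\beta$. It is bounded above by a negative constant when $2.5\beta\le\|u\|\le3\beta$. For small $p$, (9) shows that $\|u\|$ increases in the first band and decreases in the second. A step has length $O(hp^2)$ and cannot cross either band. Hence $\beta\le\|u_{t+1}\|\le3\beta$.

**Step 4: the betting policy stays near uniform.** Write

$$q_t=2p\beta(\beta m_t-\xi_t)-2p\beta(\xi_{t+1}-\xi_t)+(2p\beta\xi_{t+1}-\zeta_t).$$

Put $I_t=\beta(1-2ph)\xi_t+\frac hk\zeta_t$, which has norm at most $1$. The second and fifth lines of (7) give

$$hq_t=I_{t+1}-I_t-h\theta z_{t+1}+h\,\mathrm{err}.$$

For $\hat z_t:=z_t-\theta I_t$, the third line of (7) becomes

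$$(1+h\theta^2)\hat z_{t+1}=(1-h\chi)\hat z_t-h\chi\theta I_t-h\theta^3I_{t+1}+h\theta\,\mathrm{err}.$$

The same identity holds at all earlier steps. Let $C_p\bar\gamma$ bound its error term $\mathrm{err}$, and set $B=\theta+C_p\bar\gamma/\theta$. Initially $\|\hat z_0\|\le\theta\le B$. If $\|\hat z_j\|\le B$, the right-hand side at step $j$ has norm at most $(1+h\theta^2)B$, so $\|\hat z_{j+1}\|\le B$. Therefore

$$\|z_{t+1}\|\le B+\theta=O_p\big(\lambda\bar\gamma/\tau+\tau/\lambda\big)=O_p(c)\le p.\qquad∎$$

### B.4 Proof of Theorem 3.1

The component of $H(u)$ perpendicular to $u$ has length $2\beta\|u\|$. Lemma B.1 therefore gives

$$\|q_t\|_1\ge2\varphi-O(p^4)\ge\tfrac32\varphi,\qquad|\langle z_t,q_t\rangle|=O(p^4)\le\tfrac12\varphi.\tag{10}$$

By (5), player 1's current loss in the first half is nonnegative. By accepting and betting on the signs of $q_t$, it would obtain a loss of at most $-\lambda\varphi/96$. Thus $\operatorname{Gap}(x_t,y_t)\ge\lambda\varphi/96\ge c\lambda$.

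Initialize the second half in the same way. If $\eta_x>\eta_y$, apply the argument to that half. The only difference is that the faster player now updates first. Its first update moves $d_0$ and $\zeta_0$ by at most $p^4$, which Lemma B.1 allows. Afterwards, each recorded iterate differs from a state covered by the lemma by one update of the faster player. This changes $q$ by $O_p(\tau)$, so the outer bounds in (10) still hold for small $c$. ∎

## C Convergence Analysis

Write $\eta=\eta_x$. By Lemma A.2(b), $f_2(x,\cdot)$ has a unique minimizer $y^\star(x)$. Define

$$\Phi(x)=-f_2(x,y^\star(x)),\qquad F(x)=\nabla_xf_1(x,y^\star(x)),\qquad\mathcal G(x)=\max_{x'\in\mathcal X}\langle F(x),x-x'\rangle .$$

By Danskin's theorem,

$$F(x)=\nabla\Phi(x)+\tau\nabla_x(\mathcal R_1+\mathcal R_2)(x,y^\star(x)).\tag{11}$$

### C.1 The Slow Player's Vector Field

The field $F$ need not be a gradient, and its Lipschitz bound grows like $1/\tau$. Its one-sided Lipschitz bound does not grow.

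**Lemma C.1.** *Both $F$ and $\nabla\Phi$ are $\Lambda$-Lipschitz, where $\Lambda=2L^2/\alpha$. If $\tau\le\mu\nu^3$, then with $\rho=3L^2$,*

$$\langle F(x')-F(x),x'-x\rangle\ge-\rho\|x'-x\|^2 .$$

*Proof.* Put $y=y^\star(x)$, $y'=y^\star(x')$, $a=\|x'-x\|$, and $b=\|y'-y\|$. Let

$$C=f_2(x,y')-f_2(x,y)+f_2(x',y)-f_2(x',y').$$

Lemma A.2(b) and the Hessian bound give $\alpha b^2\le C\le Lab$. So $y^\star$ is $L/\alpha$-Lipschitz, which proves the first claim.

Adding the smoothness inequalities for $f_2(\cdot,y)$ at $x$ and for $f_2(\cdot,y')$ at $x'$ gives $\langle\nabla\Phi(x')-\nabla\Phi(x),x'-x\rangle\ge C-La^2$. By (11),

$$\langle F(x')-F(x),x'-x\rangle\ge\alpha b^2-La^2-\tau L(a+b)a\ge-\Big(2L+\frac{\tau^2L^2}{4\alpha}\Big)a^2 .$$

The hypothesis is equivalent to $\tau^2\le\alpha$, and the claim follows. ∎

### C.2 Tracking the Best Response

Let $D(x,y)=f_2(x,y)-f_2(x,y^\star(x))$ and $D_t=D(x_t,y_t)$.

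**Lemma C.2.** *For $t\ge1/\eta$, we have $D_t\le\tau$ and $\|y_t-y^\star(x_t)\|\le\tau\alpha/L$.*

*Proof.* The Hessian bound and Lemma A.2(b) give

$$D(x',y)-D(x,y)\le L\|x'-x\|\,\|y-y^\star(x')\|\le L\|x'-x\|\sqrt{2D(x',y)/\alpha}.$$

Player 1's step has length at most $2L\eta$. It therefore increases $\sqrt D$ by at most $3L^2\eta/\sqrt\alpha$.

Player 2's displacement minimizes $\langle\widehat\nabla_yf_2,d\rangle+L\|d\|^2$ over feasible $d$. By smoothness and Young's inequality, it changes $f_2$ by at most

$$\min_d\{\langle\nabla_yf_2,d\rangle+2L\|d\|^2\}+\eta^2\le-\tfrac\alpha{4L}D(x_{t+1},y_t)+\eta^2,$$

where the inequality is Lemma A.2(c). Combining the two steps,

$$\sqrt{D_{t+1}}\le\Big(1-\frac\alpha{8L}\Big)\sqrt{D_t}+\frac{4L^2\eta}{\sqrt\alpha}.$$

Since $D_0\le2L$ and $e^{-a}\le1/a$, we get $\sqrt{D_t}\le44L^3\eta\,\alpha^{-3/2}$ for $t\ge1/\eta$. Both claims follow from Lemma A.2(b) and the bound on $\eta$. ∎

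For $t\ge1/\eta$, player 2's regret in $f_2$ is thus at most $\tau$. By Lemma A.2(a), player 1's regret in $f_1$ is at most $(\mathcal G(x_t)+L\tau\alpha)/\nu$.

Removing the regularizers costs $O(\tau L)$, and removing exploration costs $O(\gamma)$. Any deviation becomes feasible after it is mixed with the uniform distribution at each infoset, with weight $\varepsilon$ times the number of actions there. This costs $O(N\varepsilon)$. Hence

$$\operatorname{Gap}(x_t,y_t)\le\mathcal G(x_t)/\nu+O(\tau L+\gamma+N\varepsilon).\tag{12}$$

Also, $\Phi(x')\ge-f_2(x',y^\star(x))$ for all $x'$, and $|f_1+f_2|\le\tau L$. Lemma A.2(a) then gives

$$\Phi(x)-\min\Phi\le\mathcal G(x)/\nu+2\tau L.\tag{13}$$

### C.3 Proof of Theorem 3.2

By Lemma C.2, from time $1/\eta$ onward each step of player 1 has the form

$$x^+=\operatorname{Proj}_{\mathcal X}(x-\eta\tilde F),\qquad\|\tilde F-F(x)\|\le2\tau\alpha .$$

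For any step of this form, define its speed $v=\|x^+-x\|/\eta$. By (11), $\|\tilde F-\nabla\Phi(x)\|\le3\tau L$. The projection inequality and $\eta\Lambda\le\frac12$ give

$$\Phi(x^+)-\Phi(x)\le-\eta v^2+3\eta\tau Lv+\tfrac\eta4v^2\le-\tfrac\eta2v^2+9\eta\tau^2L^2.\tag{14}$$

The projection inequality also gives $\langle\tilde F,x^+-x'\rangle\le Lv$ for all $x'\in\mathcal X$. Therefore

$$\mathcal G(x)\le2L(v+\tau).\tag{15}$$

**Part (i).** Sum (14) over the window and use $|\Phi|\le L$. The mean of $v^2$ is at most $4L/(\eta T)+18\tau^2L^2=O(\tau^2L^2)$. The claim follows from Cauchy–Schwarz, (15), and (12).

**Part (ii).** We first show that $\Phi$ stays near its minimum. A step with $v\ge5\tau L$ decreases $\Phi$ by at least $3\eta\tau^2L^2$. After any other step, (13)–(15) give

$$\Phi(x^+)-\min\Phi\le E:=15L^2\tau/\nu .$$

At most $1/(\eta\tau^2)$ consecutive steps can be of the first kind. Once a step of the second kind occurs, $\Phi-\min\Phi\le E$ holds forever. Let $m=\lceil1/(\eta\rho)\rceil$. For $t\ge T$, this bound already holds at time $t-m$.

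Now consider the exact map $\mathcal P(x)=\operatorname{Proj}_{\mathcal X}(x-\eta F(x))$. By Lemma C.1 and $\eta\Lambda^2\le1$, its Lipschitz constant is at most

$$\sqrt{1+2\eta\rho+\eta^2\Lambda^2}\le1+2\eta\rho .$$

Hence each of its first $m$ powers is $e^4$-Lipschitz.

Put $\bar x_j=\mathcal P^j(x_{t-m})$ and $\bar v_j=\|\bar x_{j+1}-\bar x_j\|/\eta$. The Lipschitz bound gives $\bar v_m\le e^4\bar v_j$ for every $j\le m$. Summing (14) along this orbit,

$$e^{-8}\bar v_m^2\le\frac1m\sum_{j<m}\bar v_j^2\le2\rho E+18\tau^2L^2=O(L^4\tau/\nu).$$

By (15), $\mathcal G(\bar x_m)=O(L^3\sqrt{\tau/\nu})$.

Finally, each actual step differs from an application of $\mathcal P$ by at most $2\eta\tau\alpha$. So

$$\|x_t-\bar x_m\|\le2e^4m\eta\tau\alpha=O(\tau\alpha/L^2).$$

The function $\mathcal G$ is Lipschitz with constant $L\Lambda+L\le3L^3/\alpha$. Thus $\mathcal G(x_t)\le\mathcal G(\bar x_m)+O(\tau L)$, and (12) completes the proof. ∎
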